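# LayerNorm Trades Tokens for Depth: Arbitrary-Precision In-Context Gradient Descent with Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Does normalization change the depth needed to compute $k$ steps of gradient descent? Unnormalized linear attention needs at least $\log_3 k$ layers, however long the context. We show that LayerNorm replaces this barrier with a tradeoff between depth and tokens. We study linear attention with pre- or post-LayerNorm, positional embeddings and unrestricted real weights, and ask that a network of fixed size reach every positive accuracy. Fix the dimension $d$ and the token count $n>d$, with at least $d$ demonstrations in the regression setting. As $k\to\infty$, the optimal depth is $\Theta((d/n)\log_2 k)$ with absolute constants, and the leading constant tends to one as $n/d\to\infty$. The lower bound holds for every width and head count. The matching construction turns $b$ of the square roots evaluated by LayerNorm into $2^b$ monomials, and its width and head count can be independent of $k$. For supplied quadratics with spectrum in $[1/\kappa,1]$, unit step size and $k\le\kappa$, the same law holds at uniform error $\varepsilon$, up to constant factors, with $\min\{k,\log_2(1/\varepsilon)\}$ in place of $k$.

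## 1 Introduction

A linear-attention layer can perform one step of gradient descent (GD) on a regression problem given in its prompt [von Oswald et al., 2023]. Li et al. [2026] showed that the endpoint of $k$ steps has depth complexity $\Theta(\log k)$. Their lower bound rests on the fact that a layer at most triples polynomial degree. Neither a wider network nor a longer context can weaken it.

That argument excludes LayerNorm, which is not a polynomial map. Li et al. train normalized networks but leave their analysis open. LayerNorm adds just one square root and one reciprocal per token, whatever the width. *How many layers can these scalar operations save when computing a GD endpoint?*

**Our result.** They save a factor proportional to the number of tokens per dimension. Logarithms are in base two throughout. Let $L^*(k)$ be the least depth at which normalized linear attention, with positional embeddings and unrestricted real weights, computes the endpoint to arbitrary precision. For $k\ge2$, $n>d$ tokens, and at least $d$ demonstrations in the regression setting, we prove

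$$
\frac{\log k}{n/d+O(\log(2n/d))}\;\le\;L^*(k)\;\le\;\frac{d\log k}{n-1}+O(1+\log d+\log\log k).
$$

With $2d$ demonstrations, about $\frac12\log k$ layers suffice for large $k$, which is already below $\log_3k$. With $d\log k$ demonstrations, the depth falls to $O(1+\log d+\log\log k)$.

The idea is to count square roots. Raising $d$ eigenvalues to the power $k$ defines a variety of degree $k^d$. A square root at most doubles this kind of degree, and a layer evaluates $n$ of them. Conversely, $b$ suitably chosen square roots have $2^b$ linearly independent products, from which a network can extract $2^b$ consecutive powers. The Cayley–Hamilton theorem reduces a matrix power to powers of $d$ scalars. Both arguments arrive at $d\log k$ square roots.

**Contributions.**

❶ **A lower bound that survives normalization.** It holds on every open set of prompts and for every width and head count. It extends to masked attention and ReLU MLPs.

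❷ **A matching construction.** It uses the prompt's own tokens and works for both placements of LayerNorm. For large $k$ it matches the lower bound within an absolute factor, which tends to one as $n/d$ grows.

❸ **A characterization at finite accuracy.** For supplied quadratics before convergence, with $d$ and $n$ fixed, the depth at error $\varepsilon$ has order $(d/n)\log\min\{k,\log(1/\varepsilon)\}$ once this minimum is large.

## 2 Background and Motivation

### 2.1 Background

**Depth of polynomial attention.** Li et al. [2026] place the depth of the endpoint between $\log_3k$ and $2\log k+O(1)$. Gai et al. [2026] determine the optimal depth $\lceil\log_3(2R+1)\rceil$ for Gram-polynomial maps of degree $R$ when width and heads are unrestricted. Roy and Karmakar [2026] prove a logarithmic depth bound for an update in causal structure learning. All three concern polynomial architectures.

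**Normalization as computation.** Akyürek et al. [2023] use LayerNorm to divide, and use large constants to suppress it where it is unwanted. We borrow both devices. Hagiwara [2026] applies this division to simple regression with linear attention. Wu et al. [2026] show that normalized looped Transformers learn the power method.

**Degree and radicals.** Strassen [1973] used geometric degree to prove that computing $t_1^k,\dots,t_d^k$ takes at least $d\log k$ multiplications and divisions. Baur and Strassen [1983] treat scalar outputs through their gradients, and Ben-Or [1983] allows square roots. Our lower bound adapts this method to layers with unlimited multiplications, and to limits of networks.

On the constructive side, Kung [1976] showed that division accelerates parallel powering. Kayal and Saha [2012] and Gaillard and Jindal [2023] use Wronskians to bound the vanishing order of sums of square roots. Extracting monomials from a smooth function by rescaling is standard in approximation by neural networks [Pinkus, 1999]. We also use the parallel computation of characteristic polynomials from traces [Csanky, 1976].

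### 2.2 The Gap and Our Motivation

**The gap.** Polynomial degree gives no bound for a normalized network. A count of operations gives no bound independent of width. The constructions above also leave open whether normalization can beat $\log_3k$ for a prescribed GD endpoint.

**Our motivation.** One sufficiently wide MLP with a smooth nonpolynomial activation computes any given polynomial to arbitrary precision [Pinkus, 1999]. No bound independent of width is possible for such blocks. LayerNorm differs because the context length fixes the number of its nonpolynomial operations.

## 3 The Endpoint Problem under Normalization

### 3.1 Prompts and Networks

**Task family.** Fix a step size $\eta>0$ and $k\ge2$. GD from zero on $\frac12w^\top\Sigma w-g^\top w$ gives

$$
w_k=\eta\sum_{j<k}A^jg,\qquad A=I-\eta\Sigma. \tag{1}
$$

We consider two prompt formats. Either may include blank workspace tokens, and $n$ counts all tokens.

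- A *matrix prompt* places the columns of a positive-definite $\Sigma\in\mathbb R^{d\times d}$ in $d$ tokens and $g$ in the last token. Its target is $w_k$.
- A *regression prompt* places $N\ge d$ demonstrations $(x_i,y_i)$ in $N$ tokens and a query $x_q$ in the last token. Its target is $x_q^\top w_k$, with $\Sigma=X^\top X/N$ and $g=X^\top y/N$.

In both cases $n\ge d+1$. Write $\xi_i\in\mathbb R^{d+1}$ for the data in token $i$, padded with zeros.

**Network architecture.** Token $i$ starts at $z_i=E\xi_i+p_i\in\mathbb R^D$, with a learned embedding $E$ and positional vector $p_i$. Attention with $H$ heads and LayerNorm are given by

$$
\operatorname{Att}(Z)_i=\sum_{h=1}^H\sum_{j=1}^nW_V^hz_j\,\langle W_K^hz_j,W_Q^hz_i\rangle,
$$

$$
\operatorname{LN}(z)=\gamma\odot\frac{Cz}{\rho(z)}+\beta,\qquad \rho(z)=\sqrt{\tau+\|Cz\|^2/D}.
$$

Here $C$ subtracts the coordinate mean, $\tau>0$ is fixed, and the gain $\gamma$ and bias $\beta$ are learned. LayerNorm acts on each token separately. A network consists of $L$ layers of one of the forms

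$$
Z\mapsto Z+\operatorname{Att}(\operatorname{LN}(Z))\quad\text{(pre-LN)},\qquad
Z\mapsto\operatorname{LN}(Z+\operatorname{Att}(Z))\quad\text{(post-LN)},
$$

followed by a linear readout from the last token. Layers have separate weights. Every result below holds for both placements.

### 3.2 Computation to Arbitrary Precision

A normalized network is real analytic and is the sum of an affine function and a bounded one. It therefore cannot equal a nonlinear polynomial on an open set. The appropriate replacement for exact equality is a limit at fixed size.

Depth $L$ **attains** a function on a set $U$ if, for some fixed $D$ and $H$, a sequence of depth-$L$ networks converges to it uniformly on compact subsets of $U$. Polynomials of degree at most $3^L$ are closed under such limits on open sets. The unnormalized bound $L\ge\log_3k$ thus remains valid under this definition.

**Problem 1 (Depth with LayerNorm).** Determine the least depth $L^*(k)$ that attains the target on all prompts. Also determine the least depth needed for a prescribed uniform error.

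## 4 The Effect of Tokens on Depth

### 4.1 Growth of Geometric Degree

Let $f$ be a finite list of real-analytic functions on a connected open subset of $\mathbb R^d$, each algebraic over $\mathbb R(t_1,\dots,t_d)$. Write $V(f)$ for the complex Zariski closure of its graph and $\delta(f)$ for the degree of that variety. Set

$$
s=\lceil n/d\rceil,\qquad \lambda=\frac nd+\log\bigl(18s(s+1)\bigr). \tag{2}
$$

**Lemma 2 (Geometric degree growth).** *Suppose the initial tokens are affine in $t\in\mathbb R^d$. Let $f$ list the outputs of a depth-$L$ network and their first partial derivatives. Then $\delta(f)\le2^{\lambda dL}$.*

The square roots in a layer contribute a factor $2^n$. Its other operations contribute $(18s(s+1))^d$, because the states vary over a set of dimension only $d$. Appendix A.1 gives the proof.

### 4.2 Depth Required for Arbitrary Precision

**Theorem 3 (Lower bound).** *For either prompt format, if depth $L$ attains the target on a nonempty open set of prompts, then*

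$$
L\ge\frac{\log k}{\lambda}.
$$

*This holds for every width and head count.*

*Proof sketch.* On a suitable $d$-dimensional slice, the target or its gradient is generically at least $k^d$-to-one. Such a map cannot be a limit of graphs of degree below $k^d$. Lemma 2 then gives $2^{\lambda dL}\ge k^d$. See Appendix A.2. □

For the $n=d+1$ tokens that Li et al. use for matrix inputs, this gives $L\ge\frac19\log k$ in every dimension. At that token count, LayerNorm saves at most a constant factor.

### 4.3 Constructions and Approximation

#### 4.3.1 From square roots to powers

Normalizing the vector $(1,t)$ evaluates $\nu(t)=(1+t^2)^{-1/2}$.

**Lemma 4 (Monomials from square roots).** *For each $b\ge1$ there is $t_0\in\mathbb R$ with the following property. Every monomial $c^j$ with $0\le j<2^b$ is a locally uniform limit, as $h\to0$, of multilinear polynomials in*

$$
\nu(t_0+1+hc),\ \dots,\ \nu(t_0+b+hc),
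$$

*with coefficients depending on $h$ and $j$.*

*Proof.* For $S\subseteq\{1,\dots,b\}$, let $f_S(t)=\prod_{a\in S}\nu(t+a)$. Analytic continuation around the point $-a+\sqrt{-1}$ reverses the sign of $\nu(t+a)$ and fixes the other factors. A linear relation among the $f_S$ therefore persists under all $2^b$ sign changes. Averaging against the characters of these sign changes isolates each term, so the $f_S$ are linearly independent.

Since they are analytic, their Wronskian is nonzero at some real $t_0$. For each $j<2^b$, some linear combination $F_j$ of them thus satisfies $F_j(t_0+x)=x^j+O(|x|^{2^b})$. Hence $h^{-j}F_j(t_0+hc)\to c^j$ uniformly for bounded $c$. □

#### 4.3.2 Constructing the endpoint

**Theorem 5 (Construction).** *The following hold for either prompt format.*

*(i) The target is attained with $D,H\le\operatorname{poly}(n,k)$ and*

$$
L\le\frac{d\log k}{n-1}+O(1+\log d+\log\log k).
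$$

*(ii) For each $\zeta>0$ there are $D,H,c$, depending only on $(d,n,\zeta)$, such that for every $k$ the target is attained with this width and head count and*

$$
L\le(1+\zeta)\frac{d\log k}{n-1}+c.
$$

*Proof sketch.* The last token stores all intermediate values at a scale too small to affect its normalization. Each other token evaluates $\nu$ once per layer. We apply Lemma 4 to the $d$ nontrivial coefficients of the characteristic polynomial of $A$, and recover the powers of $A$ from their powers. For (ii), we repeat a fixed block along the digits of $k$ in a large base. See Appendix B. □

**Corollary 6 (Depth complexity).** *For fixed $d$ and $n$,*

$$
\frac d{8n}\le\frac1\lambda\le\liminf_{k\to\infty}\frac{L^*(k)}{\log k}\le\limsup_{k\to\infty}\frac{L^*(k)}{\log k}\le\frac d{n-1}\le\frac{2d}n.
$$

*Both $1/\lambda$ and $d/(n-1)$ equal $(1+o(1))\,d/n$ as $n/d\to\infty$.*

*Proof.* Combine Theorems 3 and 5. Since $s\ge2$, we have $\log(18s(s+1))\le7(s-1)\le7n/d$, which gives the first inequality. □

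#### 4.3.3 Uniform approximation

Take matrix prompts with

$$
\eta=1,\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad g=\Sigma w^\star,\qquad\|w^\star\|_\infty\le1.
$$

Let $L_\varepsilon(k)$ be the least depth of a network, of any width and head count, whose output is within $\varepsilon$ of $w_k$ in the maximum norm on all these prompts.

**Theorem 7 (Finite accuracy).** *Let $2\le k\le\kappa$, $0<\varepsilon\le1/4$ and $m=\min\{k,\log(1/\varepsilon)\}$. Then*

$$
\frac{\frac12\log(m/\log m)-4}{\lambda}\;\le\;L_\varepsilon(k)\;\le\;\frac{d\log m}{n-1}+O(1+\log d+\log\log m).
$$

*The upper bound uses $D,H\le\operatorname{poly}(n,m)$ and does not need $k\le\kappa$.*

*Proof sketch.* We build a plane curve of low degree that crosses the graph of $x^k$ many times with a controlled margin. An accurate network inherits these crossings in all $d$ coordinates, and Bézout's inequality limits their number. The upper bound applies our construction to a rational approximation of $(1-\sigma)^k$. See Appendix C. □

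For fixed $d,n$ and error a small constant times $k^{-1/2}$, unnormalized attention needs $\Omega(\log k)$ layers in this regime [Li et al., 2026, Theorem 4]. With LayerNorm the answer is $\Theta(\log\log k)$.

**Table 1: Optimal depth.** The results are asymptotic in $k$, or in $m$, with $d$ and $n$ fixed.

| Architecture | Requirement | Depth | Reference |
|---|---|---|---|
| No normalization | Exact | $\Theta(\log k)$ | Li et al. [2026] |
| Pre- or post-LN | Arbitrary precision | $\Theta((d/n)\log k)$ | Corollary 6 |
| Pre- or post-LN | Error $\varepsilon$, matrix prompts, $k\le\kappa$ | $\Theta((d/n)\log m)$ | Theorem 7 |

## Limitations and Scope

The constructions use unmasked attention, positional embeddings and the LayerNorm bias. Their weights diverge as the error tends to zero, and we prove no bound on numerical precision. The lower bounds allow all of these resources. Our bounds need not match when $n$ is so large that the additive term in Theorem 5(i) dominates. Softmax is not covered. The post-LN networks in Table 9 of Li et al. reach their error threshold at depth two for every tested $k$. This is qualitatively consistent with Theorem 7, but we report no experiments and make no claim about what training finds.

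## 5 Conclusion

At fixed dimension and context length, logarithmic depth remains necessary for computing GD endpoints to arbitrary precision with normalized linear attention. The bound is still independent of width and heads, but its coefficient now has order $d/n$. Additional demonstrations therefore supply computation as well as data, through the square root that each one contributes to every layer.

## References

E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

W. J. Cody, G. Meinardus, and R. S. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *Journal of Approximation Theory*, 2, 1969.

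L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 5, 1976.

K. Gai, X. Li, and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

L. Gaillard and G. Jindal. On the order of power series and the sum of square roots problem. arXiv:2304.13605, 2023.

K. Hagiwara. In-context learning of closed form solution to simple linear regression task using transformer with linear self-attention. arXiv:2607.15819, 2026.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

N. Kayal and C. Saha. On the sum of square roots of polynomials and related problems. *ACM Transactions on Computation Theory*, 4, 2012.

H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *Journal of the ACM*, 23, 1976.

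Y. Li, D. Wang, X. Liu, Zou Qingyun, C. Wang, Z. Liang, and H. Wang. Logarithmic depth for exact in-context gradient descent with linear attention. *NeurIPS*, 2026.

Y. Nakatsukasa and L. N. Trefethen. Rational approximation of $x^n$. *Proceedings of the AMS*, 146, 2018.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

A. Roy and S. Karmakar. Executing causal structure learning with linear-attention Transformers. arXiv:2610.10395, 2026.

V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20, 1973.

J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

L. Wu, C. Zhang, and Y. Cao. Looped Transformers with layer normalization provably learn the power method. arXiv:2606.00605, 2026.

## A Geometric Degree and Lower Bounds

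### A.1 Degree growth through a normalized layer

The degree of an irreducible complex affine variety of dimension $e$ is the size of its intersection with $e$ generic affine hyperplanes. For a reducible variety, it is the sum of the degrees of all components. We use three standard facts [Heintz, 1983].

- **(F1)** Bézout's inequality holds: $\deg(V\cap W)\le\deg V\cdot\deg W$.
- **(F2)** The closure of a linear image of $V$ has degree at most $\deg V$.
- **(F3)** A proper irreducible subvariety $V$ of affine space lies in the zero set of a nonzero polynomial of degree at most $\deg V$.

For $f$ as in Section 4.1, the ring $\mathbb C[t,f]$ is an integral domain of transcendence degree $d$. Thus $V(f)$ is irreducible of dimension $d$.

**Lemma 8 (Rules for degree).**

*(a) Deleting entries of $f$ does not increase $\delta(f)$.*

*(b) Appending any number of polynomials in $(t,f)$ of degree at most $e$, where $e\ge1$, multiplies $\delta(f)$ by at most $e^d$.*

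*(c) Suppose an analytic function $u$ satisfies $P(t,f,u)=0$, where $P$ has degree $e$ and does not vanish identically on $V(f)\times\mathbb C$. Appending $u$ multiplies $\delta(f)$ by at most $e$.*

*Proof.* Part (a) is (F2). In (b), the new variety is the graph of a polynomial map over $V(f)$. Its generic section by $d$ hyperplanes is in bijection with an intersection of $V(f)$ and $d$ hypersurfaces of degree at most $e$, so (F1) applies. In (c), the variety $(V(f)\times\mathbb C)\cap\{P=0\}$ has dimension $d$ and degree at most $e\,\delta(f)$. The new variety is one of its components. □

*Proof of Lemma 2.* We maintain a list containing the token coordinates and their first partial derivatives. Initially its graph is an affine space, of degree one. We pass through a LayerNorm in four steps.

1. Append the $n$ functions $\rho_i=\rho(z_i)$. Each satisfies the quadratic equation $\rho_i^2=\tau+\|Cz_i\|^2/D$. By (c), the total factor is at most $2^n$.
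2. Partition the tokens into $d$ groups of size at most $s$. For each group $G$, append the function $v_G$ defined by $v_G\prod_{i\in G}\rho_i=1$. By (c), the factor is at most $(s+1)^d$.
3. Append all reciprocals $u_i=1/\rho_i=v_G\prod_{j\in G\setminus\{i\}}\rho_j$. By (b), the factor is at most $s^d$.
4. Append the normalized tokens $\gamma\odot u_iCz_i+\beta$ and their derivatives
$$
\gamma\odot\bigl(u_iC\,\partial z_i-u_i^3\,Cz_i\,\langle Cz_i,\partial z_i\rangle/D\bigr).
$$
These have degree at most six in the listed functions, so the factor is at most $6^d$.

The attention update with its residual, and all its first derivatives, are at most cubic in the listed functions. They contribute a factor of at most $3^d$. In either placement, a layer multiplies the degree by at most $2^n(18s(s+1))^d=2^{\lambda d}$. The linear readout does not increase it. □

### A.2 Passing to the limit

**Lemma 9 (Degree of a limit).** *Let $\varphi$ be a real polynomial map with components*

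$$
\varphi_a(t)=\alpha_at_a^K+(\text{terms of lower total degree}),\qquad \alpha_a\ne0,\quad 1\le a\le d,
$$

*where $K\ge1$. Let $\Omega\subset\mathbb R^d$ be an open ball and let $G_j:\Omega\to\mathbb R^d$ satisfy $\delta(G_j)\le\Delta$. Suppose that for every $t\in\Omega$ there are points $t^{(j)}\to t$ with $G_j(t^{(j)})\to\varphi(t)$. Then $\Delta\ge K^d$.*

*Proof.* The complex system $\varphi(t)=y$ has no solution at infinity. By Bézout's theorem it has $K^d$ solutions counted with multiplicity, and these are distinct at a regular value $y^0$. Choose a linear form $\ell$ that separates them. By the inverse function theorem, $\ell$ takes $K^d$ distinct values on $\varphi^{-1}(y)$ for every $y$ near $y^0$.

Project $V(G_j)$ to $\mathbb C^{d+1}$ by $(t,y)\mapsto(y,\ell(t))$. The image has dimension at most $d$. By (F2) and (F3), some nonzero polynomial $P_j$ of degree at most $\Delta$ satisfies $P_j(G_j(t),\ell(t))=0$ on $\Omega$. Normalize the coefficient vectors and pass to a subsequence with $P_j\to P\ne0$.

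Evaluating at $t^{(j)}$ gives $P(\varphi(t),\ell(t))=0$ on $\Omega$, and hence on $\mathbb C^d$. Choose $y$ near $y^0$ with $P(y,\cdot)\not\equiv0$. This univariate polynomial has $K^d$ roots and degree at most $\Delta$. □

*Proof of Theorem 3.* We restrict to an affine slice through the given open set, with $t$ in a small ball $\Omega$ about zero. Let $F_j$ be the restricted network outputs.

For matrix prompts, use $(\Sigma+\operatorname{diag}(t),\,g+t)$. By (1), coordinate $a$ of the target has highest homogeneous part $\eta(-\eta)^{k-1}t_a^k$. Lemma 9 applies with $G_j=F_j$ and $K=k$.

For regression prompts, choose a base prompt whose query has no zero coordinate. Replace demonstration $a$ by $(x_a+t_ae_a,\,y_a+t_a)$ for $a\le d$. The restricted target $\Phi$ has highest homogeneous part

$$
\eta(-\eta)^{k-1}N^{-k}\sum_{a=1}^d(x_q)_a\,t_a^{2k}.
$$

Thus $\nabla\Phi$ has the form required in Lemma 9, with $K=2k-1\ge k$.

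Fix $t\in\Omega$, and let $t^{(j)}$ minimize $F_j-\Phi+\|\cdot-t\|^2$ on a closed ball in $\Omega$ centered at $t$. Taking the supremum over that ball, we get $\|t^{(j)}-t\|^2\le2\sup|F_j-\Phi|\to0$. The minimizer is therefore eventually interior, and

$$
\nabla F_j(t^{(j)})=\nabla\Phi(t^{(j)})-2(t^{(j)}-t)\longrightarrow\nabla\Phi(t).
$$

Lemma 9 applies with $G_j=\nabla F_j$.

In both cases Lemma 2 permits $\Delta=2^{\lambda dL}$. Hence $2^{\lambda dL}\ge k^d$. □

## B Construction by Square Roots

### B.1 Register programs and their simulation

A *program* with $p\ge n(d+1)$ registers has state $(r,u)\in\mathbb R^p\times\mathbb R^{n-1}$. It starts at $r=(\xi_1,\dots,\xi_n,0)$ and $u=\mathbf1$. Each round performs the simultaneous updates

$$
r\leftarrow P(r)+Bu,\qquad u_i\leftarrow\nu(\ell_i(r))\quad(i<n). \tag{3}
$$

Here $P$ has degree at most two, $B$ is a matrix and the $\ell_i$ are affine. All may vary with the round. The output is linear in the final $r$.

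**Lemma 10 (Simulation).** *Depth $T+1$ attains the output of any $T$-round program with $p$ registers, using $D=2(n+p+1)+1$ and $H=O(p^2)$.*

*Proof.* **Encoding.** We use logical vectors in $\mathbb R^n\times\mathbb R\times\mathbb R^p$, whose blocks hold a position, an argument and a memory. Embed them in $\mathbb R^D$ by $Jv=(v,-v,0)$. Set $\gamma=\sqrt{2/D}\,\mathbf1$ and $\beta=e_D$ in every layer. Since $Jv$ has mean zero, as $M\to\infty$,

$$
z/M\to Jv,\quad v\ne0\qquad\Longrightarrow\qquad\operatorname{LN}(z)\to Jv/\|v\|+e_D. \tag{4}
$$

**Heads.** Suppose attention receives tokens $Jv_j+e_D$, where $v_j$ has position block $\mu_je_j$ with $\mu_j>0$. Fix a receiver $i$, affine forms $\alpha,\alpha'$ and a logical vector $w$. Take a head whose query reads position coordinate $i$, whose key reads $\alpha(v_j)$, and whose value is $\alpha'(v_j)Jw$. Coordinate $D$ supplies the constant terms. This head outputs

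$$
\mu_i\Bigl(\sum_j\alpha(v_j)\alpha'(v_j)\Bigr)Jw \tag{5}
$$

at token $i$, and zero at every other token.

**Ideal layers.** Write the total attention output at token $i$ as $J\tilde v_i$. An *ideal layer* replaces $v_i$ by $\tilde v_i/\|\tilde v_i\|$. Fix $\theta>0$. We maintain the form

$$
v_i=u_i\,(e_i,t_i,0)\quad(i<n),\qquad v_n=\mu\,(e_n,0,\theta r), \tag{6}
$$

where $u_i=\nu(t_i)$ and $\mu=\nu(\theta\|r\|)$.

The sum in (5) can be made equal to $1$, to any $u_i$, to any $\mu r_a$, or to any $\mu^2r_ar_{a'}$. Since $n\le p$, a total of $O(p^2)$ heads produces

$$
\tilde v_i=u_i\,\bigl(e_i,\ell_i(\mu r),0\bigr)\quad(i<n),\qquad
\tilde v_n=\mu\,\bigl(e_n,0,\theta[P(\mu r)+Bu]\bigr).
$$

Normalization removes the positive prefactors and restores (6). An ideal layer thus executes (3) with $\mu r$ in place of $r$.

One initial layer loads the prompt. Its inputs are $v_j=\mu_j(e_j,0,\theta\xi_j)$, with $\xi_j$ padded to length $p$. We take $\mu_j=1$ for post-LN and $\mu_j=\nu(\theta\|\xi_j\|)$ for pre-LN. Pairing position coordinate $j$ with the memory coordinates in (5) extracts $\mu_j^2\xi_j$. This layer can therefore establish (6) with $t_i=0$ and $r=(\mu_1^2\xi_1,\dots,\mu_n^2\xi_n,0)$.

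As $\theta\to0$, these loading factors and the factor $\mu$ in every round tend to one. By induction over rounds, the registers converge to those of the program, uniformly on compact sets.

**Actual layers.** Keep $\theta$ fixed.

- For post-LN, start from $J(e_j,0,\theta\xi_j)+e_D$ and multiply every value matrix by $M$.
- For pre-LN, start from $MJ(e_j,0,\theta\xi_j)$ and multiply the value matrices of layer $l=1,\dots,T+1$ by $M^{l+1}$.

In each layer the residual is smaller than the attention scale by a factor $O(1/M)$. Each $\|\tilde v_i\|$ is bounded below on compact sets, because its position coordinate is positive and continuous. Induction using (4) shows that, as $M\to\infty$, the state after layer $l$ satisfies

$$
z_i\to Jv_i+e_D\quad\text{(post-LN)},\qquad z_i/M^{l+1}\to J\tilde v_i\quad\text{(pre-LN)},
$$

uniformly on compact sets.

Read the memory block of token $n$ and divide by $\theta$, and also by $M^{T+2}$ for pre-LN. The limit is $r$ times a factor that tends to one as $\theta\to0$. Given a compact set and an accuracy, first choose $\theta$ small and then $M$ large. Exhausting the prompt space by compact sets gives the required sequence. □

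We say that programs *attain* a map if it is a locally uniform limit of programs with fixed $T$ and $p$. By Lemma 10, depth $T+1$ then attains it too. Locally uniform limits of continuous maps compose, so attained maps can be used as subroutines.

### B.2 Matrix powers

**Lemma 11 (All powers of a matrix).** *Let $K=2^b$ with $b\ge1$. Programs with $\operatorname{poly}(n,K)$ registers and $db/(n-1)+O(\log(2db))$ rounds attain $A\mapsto(A^j)_{0\le j<K}$ on $\mathbb R^{d\times d}$.*

*Proof.* One round can multiply any number of pairs of stored matrices or truncated power series. Write

$$
\chi(z)=\det(I-zA)=1-\sum_{a=1}^dc_az^a.
$$

Compute $A,\dots,A^d$ by doubling. The identity

$$
\chi(z)\equiv\exp\Bigl(-\sum_{j=1}^d\operatorname{tr}(A^j)\,z^j/j\Bigr)\pmod{z^{d+1}}
$$

expresses $\chi$ through the first $d$ powers of a truncated series, which we also compute by doubling. One more product gives $\operatorname{adj}(I-zA)$, the truncation of $\chi(z)\sum_{j<d}A^jz^j$ below degree $d$. This stage is exact and takes $O(\log 2d)$ rounds.

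Next apply Lemma 4 to $c_1,\dots,c_d$. Evaluating and storing the $db$ values of $\nu$ takes $\lceil db/(n-1)\rceil+1$ rounds. For each $c_a$, all subset products of its $b$ values take $\lceil\log b\rceil$ further rounds. One round of linear combinations then attains $c_a^j$ for all $a\le d$ and $j<K$.

For an interval $S\subseteq\{1,\dots,d\}$, let $q_S(z)=\sum_{a\in S}c_az^a$. We compute all $q_S^j \bmod z^K$ with $j<K$ along a balanced binary tree of intervals. For singletons, the previous stage supplies the coefficients. Adjacent intervals merge in one round, since

$$
q_{S\cup S'}^j=\sum_{i=0}^j\binom ji\,q_S^i\,q_{S'}^{j-i}.
$$

After $\lceil\log d\rceil$ rounds we have the powers of $q=1-\chi$. A final round evaluates

$$
\sum_{j<K}A^jz^j\equiv\operatorname{adj}(I-zA)\sum_{j<K}q(z)^j\pmod{z^K}.
$$

Each stage stores $\operatorname{poly}(d,K)$ numbers. □

### B.3 Resource count

*Proof of Theorem 5.* In either format, one round forms $A$ and $g$.

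For (i), apply Lemma 11 with $b=\lceil\log k\rceil$. Two more rounds evaluate (1) and, if needed, its inner product with $x_q$. Rounding $\log k$ upward costs at most one round because $d\le n-1$. Lemma 10 gives the network.

For (ii), fix $b$ and $K=2^b$. First store $(A^e,w_e)$ for $0\le e<K$. Then read the base-$K$ digits of $k$ from the most significant, maintaining $(A^j,w_j)$ for the current prefix $j$. This is a base-$K$ version of the binary chain of Li et al. To append a digit $e$, apply Lemma 11 to $A^j$ and use

$$
w_{Kj}=\sum_{i<K}(A^j)^iw_j,\qquad A^{Kj}=(A^j)^{K-1}A^j,
$$

$$
w_{Kj+e}=w_{Kj}+A^{Kj}w_e,\qquad A^{Kj+e}=A^{Kj}A^e.
$$

There are at most $1+(\log k)/b$ digits. Each costs $db/(n-1)+O(\log(2db))$ rounds and reuses the same registers. Choose $b=b(d,n,\zeta)$ so large that this cost is at most $(1+\zeta)db/(n-1)$, and apply Lemma 10. □

## C Bounds at Finite Accuracy

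### C.1 A curve with many stable crossings

**Lemma 12 (Alternating signs).** *Let $r$ be an integer with $1\le r\le k/2$, let $R=(r+1)^2$, and let $\varepsilon\le(1000r)^{-R}$. There are points $1-1/k=x_0>x_1>\dots>x_{R-1}>0$ and a real polynomial $Q(x,y)$ of degree at most $2r$ such that*

$$
|y-x_j^k|\le\varepsilon\quad\Longrightarrow\quad|Q(x_j,y)-(-1)^j|<\tfrac12.
$$

*Proof.* Put $q=e^{-1/(kr)}$, $x_j=(1-1/k)q^j$ and $y_j=x_j^k$. Then $y_j\ge\frac14e^{-r-2}$ for $j<R$.

For $0\le a,b\le r$, define nodes

$$
\omega_{ab}=q^{a+kb}=e^{-(b+a/k)/r}.
$$

Since $a/k\le1/2$, they are distinct and lie in $[e^{-3/2},1]$. Nodes with different $b$ are separated by at least $e^{-3/2}/(2r)>1/(9r)$.

Let $\Pi(z)=\prod_{a,b}(z-\omega_{ab})$. For $j<R$, Lagrange interpolation of $z^j$, evaluated at $-1$, gives

$$
(-1)^j=\sum_{a,b}c_{ab}\,\omega_{ab}^j,\qquad c_{ab}=\frac{\Pi(-1)}{(-1-\omega_{ab})\,\Pi'(\omega_{ab})}.
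$$

Define $Q(x,y)=\sum_{a,b}c_{ab}(x/x_0)^a(y/y_0)^b$. Then $Q(x_j,y_j)=(-1)^j$, and more generally

$$
Q\bigl(x_j,y_j(1+h)\bigr)=\sum_{b=0}^rS_{jb}(1+h)^b,
$$

where

$$
S_{jb}=\sum_ac_{ab}\,\omega_{ab}^j=\frac1{2\pi i}\oint\frac{z^j\,\Pi(-1)}{(-1-z)\,\Pi(z)}\,dz.
$$

The contour consists of the points at distance $1/(18r)$ from the segment $[\omega_{rb},\omega_{0b}]$. It encloses exactly the nodes with second index $b$, stays at least $1/(18r)$ from every node, and has length below $2\pi$. On it, $|z|\le2$ and $|1+z|\ge1$. Since $|\Pi(-1)|\le2^R$, we obtain $|S_{jb}|\le(72r)^R$.

If $|y-y_j|\le\varepsilon$, then $y=y_j(1+h)$ with $|h|\le4e^{r+2}\varepsilon\le1/r$. Hence $|(1+h)^b-1|\le2r|h|$, and

$$
|Q(x_j,y)-(-1)^j|\le8r(r+1)e^{r+2}(0.072)^R\le8R\cdot5^{-R}<\tfrac12.
$$

The last two steps use $r+2\le R$, $0.072e<1/5$ and $R\ge4$. □

*Lower bound in Theorem 7.* Set $r=\lfloor\frac17\sqrt{m/\log m}\rfloor$. If $r=0$, the claimed bound is negative. Otherwise $r\le k/2$ and

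$$
(r+1)^2\log(1000r)\le\frac{4m}{49\log m}\cdot11\log m\le\log(1/\varepsilon),
$$

so Lemma 12 applies.

Restrict to $\Sigma=I-\operatorname{diag}(t)$ and $g=\Sigma\mathbf1$, with $t\in[x_{R-1},x_0]^d$. These prompts are admissible because $\kappa\ge k$. Let $G(t)$ be $\mathbf1$ minus the network output. Then $|G_a(t)-t_a^k|\le\varepsilon$, and $\delta(G)\le2^{\lambda dL}$ by Lemma 2.

Consider the polynomial map $V(G)\to\mathbb C^d$ given by $(t,y)\mapsto(Q(t_a,y_a))_{a\le d}$. Since $\dim V(G)=d$, its fibers are finite or empty outside a proper algebraic subset of $\mathbb C^d$. Choose $v\in(-\frac12,\frac12)^d$ outside that subset.

The points $x_j$ divide the cube into $(R-1)^d$ cells. In each cell, $Q(t_a,G_a(t))-v_a$ has strictly opposite signs on the two faces perpendicular to axis $a$. The Poincaré–Miranda theorem states that $d$ continuous functions with these boundary signs have a common zero in the cell. The strict signs make this zero interior, so different cells give different points of the fiber over $v$. By (F1),

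$$
\bigl(r(r+2)\bigr)^d=(R-1)^d\le(2r)^d\,2^{\lambda dL}.
$$

Therefore $2^{\lambda L}\ge(r+2)/2\ge\frac1{14}\sqrt{m/\log m}$, which proves the bound. □

### C.2 A rational approximation

Powers have rational approximations whose degree is independent of the exponent [Nakatsukasa and Trefethen, 2018]. We give an elementary version using the reciprocal of a Taylor polynomial, as Cody et al. [1969] did for the exponential.

**Lemma 13 (Reciprocal Taylor approximation).** *For $1\le j\le k$, let $T$ be the degree-$j$ Taylor polynomial of $S(\sigma)=(1-\sigma)^{-k}$ at zero. On $[0,1]$, we have $T\ge1$ and*

$$
0\le1/T(\sigma)-(1-\sigma)^k\le2e^{-j/8}.
$$

*Proof.* The Taylor coefficients are positive, so $T$ is increasing and $1\le T\le S$ on $[0,1)$. Put $\sigma_0=j/(8k)$. For $\sigma\le\sigma_0$,

$$
\frac1{T(\sigma)}-\frac1{S(\sigma)}\le S(\sigma)-T(\sigma)\le2^{-j}S(2\sigma)\le2^{-j}e^{4k\sigma_0}\le e^{-j/8}.
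$$

For $\sigma\ge\sigma_0$, the error is at most $1/T(\sigma_0)\le e^{-j/8}+(1-\sigma_0)^k\le2e^{-j/8}$. □

*Upper bound in Theorem 7.* Let $j=\lceil8\ln(4\sqrt d/\varepsilon)\rceil$. If $k\le j$, use Theorem 5(i). Otherwise take $T$ from Lemma 13, let $U(\sigma)=(T(\sigma)-1)/\sigma$, and set

$$
\widehat w=T(\Sigma)^{-1}U(\Sigma)\,g=\bigl(I-T(\Sigma)^{-1}\bigr)w^\star.
$$

Since $w_k=(I-(I-\Sigma)^k)w^\star$ and $\|w^\star\|_2\le\sqrt d$, we have $\|\widehat w-w_k\|_2\le\varepsilon/2$.

Lemma 11 with $b=\lceil\log(j+1)\rceil$ attains $T(\Sigma)$ and $U(\Sigma)$. The first stage of its proof, with Cayley–Hamilton, gives the adjugate of $T(\Sigma)$ and its determinant $\Delta\ge1$ in $O(\log2d)$ rounds. As $M\to\infty$, $M\nu(M\Delta)\to1/\Delta$ uniformly for $\Delta\ge1/2$. A constant number of further rounds thus attains $\widehat w$ on the compact set of admissible prompts. Lemma 10 gives a network within $\varepsilon/2$ of it.

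Finally, $\min\{k,j\}=O(dm)$ and $d/(n-1)\le1$. Both cases therefore have the stated depth and size. □

## D Extensions and Architectural Scope

### D.1 Masks and ReLU blocks

**Corollary 14 (Masked attention and ReLU).** *Theorem 3 remains valid under any fixed attention mask. It also remains valid when any of the $L$ normalized layers uses a position-wise ReLU MLP in place of attention, provided the MLP sizes are fixed along the approximating sequence.*

*Proof.* Masked attention is still cubic. For ReLU, consider every way of freezing each unit, at each token, as on or off. There are finitely many patterns. Each frozen network has affine MLPs and obeys Lemma 2.

Restrict to the slice used for Theorem 3. If a preactivation $h$ of a frozen network is not identically zero, then $V(h)$ is an irreducible hypersurface of bounded degree, different from the hyperplane where the last variable vanishes. Setting that variable to zero in its equation gives a nonzero polynomial in $t$ that vanishes wherever $h$ does.

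For the $j$th network, multiply these polynomials over all units and patterns. The products have bounded degree. After normalization, a subsequence converges to a nonzero polynomial. Hence there is a ball in $\Omega$ on which all late products in the subsequence have no zero.

On this ball every frozen preactivation has constant sign or vanishes identically. By induction through the units, each network agrees there with one frozen network. The proof of Theorem 3 now applies on that ball. □

### D.2 Schedules and momentum

**Corollary 15 (Polynomial filters).** *Theorems 3 and 5(i) hold with $w_k$ replaced by $\pi(\Sigma)g$, for any fixed real polynomial $\pi$ of degree $k-1$. This includes prescribed nonzero step sizes and heavy-ball momentum.*

*Proof.* The lower bound uses only the highest homogeneous part of the target, which changes by a nonzero scalar. For the upper bound, apply Lemma 11 to $\Sigma$ and take the linear combination given by $\pi$. □

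### D.3 The role of the square root

Suppose normalization divided by $\rho^2$ instead of $\rho$. Step 1 in the proof of Lemma 2 would then append the quadratic polynomials $\rho_i^2$, at a total factor $2^d$ in place of $2^n$. The remaining bounds would still hold, giving

$$
L\ge\frac{\log k}{\log\bigl(36s(s+1)\bigr)}.
$$

Division alone can thus save a factor at most logarithmic in $n/d$. The linear saving in Corollary 6 comes from the square root.
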